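# On the continuous selection of martingale measures in relaxed mean-field control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed form of a mean-field control problem with controlled diffusion is driven by a martingale measure, which the control does not determine. We ask whether these measures can be chosen for all controls at once, without anticipating the control, and continuously for the weak topology of relaxed controls. For every compact metric action space we construct a choice that is continuous in mean square. It is defined on a class of admissible controls, each with its own filtration, which contains the deterministic controls and realizes every joint law of a control and its martingale measure. For bounded continuous coefficients that are Lipschitz in the state and mean-field variables, the state is then also continuous in mean square. Pathwise continuity has a sharp threshold. For a compact action set in $\mathbb R$, the relaxation of the pair $(W,\int u\,dW)$ has a nonanticipative version, almost surely continuous on the space of deterministic relaxed controls, if and only if the action set has Lebesgue measure zero.

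## 1 Introduction

We consider the controlled mean-field stochastic differential equation (MFSDE)

$$dX_t=b(t,X_t,E\Psi(X_t),u_t)\,dt+\sigma(t,X_t,E\Phi(X_t),u_t)\,dW_t,\qquad X_0=x,$$

where $u$ takes values in a compact metric space $\mathbb A$. Minimizing sequences may oscillate, so the controls are embedded in the weakly compact space of relaxed controls $\mu_t(da)\,dt$.

Bahlali, Mezerdi and Mezerdi [1] reject the relaxation that averages $\sigma$ against $\mu_t$, because its state is not continuous in $L^2$ with respect to the control. They drive the equation instead by a martingale measure with intensity $\mu$, in the sense of [4], and they note that this measure is not unique. Until it has been chosen, the relaxed state is not a function of the control, and the test that disqualified the first model cannot be applied to the second. Our aim is to find out whether some choice passes the test, in mean square or path by path.

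Several couplings of martingale measures are known. Méléard [12] approximates a given martingale measure along a specially constructed sequence of strict controls. Fontbona, Guérin and Méléard [5] couple two martingale measures, with an error governed by the Wasserstein distances between the intensities at each time. Bender and Thuan [2], and in greater generality Kotlov [7], drive all relaxed systems by one noise, and their strict approximations converge in law. The couplings of [2, 5, 7] live in a single filtration, and no such coupling is continuous for the weak topology (Example 1 below). The simultaneous Skorokhod representation of [3] ignores the order of time. When $\mathbb A$ is finite, Knight's theorem [17] and the multiparameter time changes of Kurtz [9] settle the question. Their obvious extension fails, since there is no Brownian motion indexed by the cone of covariance matrices in dimension two or more [14, 16].

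We prove two results. First, for every $\mathbb A$, we replace the time change by a symmetric hyperbolic system whose velocity matrix is the covariance of the control. Every martingale measure with intensity a relaxed control is obtained from a sequence of independent Brownian motions in this way. This is a Dambis–Dubins–Schwarz theorem for martingales that are not orthogonal. On the corresponding class of admissible controls, and under the assumptions of [1], the states converge in mean square whenever the controls converge weakly in probability (Theorem 2.4).

Second, for $\mathbb A\subset\mathbb R$ and Lipschitz test functions, a nonanticipative choice that is pathwise continuous in the deterministic control exists exactly when $\mathbb A$ is Lebesgue null (Theorem 2.8). Thus it exists for the middle-thirds Cantor set, but not for the interval $[-1,1]$ used in [1]. The negative half excludes all continuous rules based on the past of the control, whereas [14, 16] concern fields indexed by the current value of the covariance.

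## 2 Continuous selections of martingale measures

### 2.1 Relaxed mean-field stochastic differential equations

Let $\mathbb V$ be the set of measures $\mu=\mu_t(da)\,dt$ on $[0,T]\times\mathbb A$ whose time marginal is Lebesgue measure. It is compact and metrizable for the weak topology. A strict control $u$ is identified with $\delta_{u_t}(da)\,dt$. A random element $\mu$ of $\mathbb V$ is *adapted* to $(\mathcal G_t)$ if $1_{[0,t]}\mu$ is $\mathcal G_t$-measurable for every $t$.

**Definition 2.1.** Let $\mu$ be adapted to $(\mathcal G_t)$. A *martingale measure with intensity $\mu$* is a family $M(\varphi)$, $\varphi\in C(\mathbb A;\mathbb R^d)$, of continuous $(\mathcal G_t)$-martingales starting at $0$, such that
$$\langle M(\varphi),M(\psi)\rangle_t=\int_0^t\!\!\int_{\mathbb A}\varphi\cdot\psi\;\mu_s(da)\,ds .$$
We call $(\mu,M)$ a *relaxed pair*.

By isometry, $M$ extends to a vector of $d$ strongly orthogonal continuous martingale measures in the sense of [4]. The relaxed state solves
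$$X_t=x+\int_0^t\!\!\int_{\mathbb A}b(s,X_s,E\Psi(X_s),a)\,\mu_s(da)\,ds+\int_0^t\!\!\int_{\mathbb A}\sigma(s,X_s,E\Phi(X_s),a)\,M(da,ds).\tag{2.1}$$
We use the following assumption.

**(H)** The functions $b,\sigma$, defined on $[0,T]\times\mathbb R^d\times\mathbb R^d\times\mathbb A$ with values in $\mathbb R^d$ and $\mathbb R^{d\times d}$, are bounded and continuous. They are Lipschitz in the two middle variables, uniformly in $(t,a)$. The functions $\Psi,\Phi:\mathbb R^d\to\mathbb R^d$ are bounded and Lipschitz.

Under (H), equation (2.1) has a unique solution for each relaxed pair [1, Theorem 2.6].

### 2.2 Discussion on the choice of the martingale measure

In both examples $d=T=1$.

**Example 1: the filtration must depend on the control.** The controls $u_n(t)=(-1)^{\lfloor nt\rfloor}$ converge in $\mathbb V$ to $\frac12(\delta_{-1}+\delta_1)\,dt$. Suppose that they have martingale measures $M^n$ in a common filtration. For $\varphi(a)=1+a$, the Kunita–Watanabe inequality gives
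$$E|M^n_1(\varphi)-M^{2n}_1(\varphi)|^2\ge\int_0^1(u_n-u_{2n})^2\,dt=2 .$$
So the states of $dX=(1+u)\,dW$ do not converge in $L^2$. In particular, the Brownian motion in [1, Proposition 2.11] must be allowed to depend on $n$.

**Example 2: finitely many actions.** Attach an independent Brownian motion $B^i$ to each action $i$ and put, as in [9],
$$M^\mu_t(\{i\})=B^i\big(\mu([0,t]\times\{i\})\big).\tag{2.2}$$
This is continuous in $\mu$ for every $\omega$, and it uses only the past of $\mu$. By Knight's theorem, every relaxed pair has this form on an extension of its probability space.

**What replaces (2.2) when there are infinitely many actions?**

### 2.3 Mean square continuity of the relaxed model

Choose $(\varphi_j)_{j\ge1}$ dense in the unit ball of $C(\mathbb A;\mathbb R^d)$. Let $H=\ell^2$, with norm $|\cdot|$, and let $H_{\pm1}$ be the sequence spaces with squared norms $\sum_j2^{\pm j}v_j^2$. For $v\in H$ put $\kappa_v=\sum_j2^{-j}v_j\varphi_j$, so that $\|\kappa_v\|_\infty\le|v|$. For $\mu\in\mathbb V$ define operators on $H$ by
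$$\langle v,c_tw\rangle=\int_{\mathbb A}\kappa_v\cdot\kappa_w\,d\mu_t,\qquad C_t=\int_0^tc_s\,ds .$$
Then $0\le c_t\le I$ and $\|c_t\|_{H\to H_1}\le1$. The $(j,k)$ entry of $C_t$ is bounded by $T2^{-j-k}$ and is continuous in $\mu$, uniformly in $t$. Hence $\mu\mapsto C$ is continuous for the norm $\sup_t\|C_t\|_{H\to H_1}$.

Let $\mathcal D=C_c^\infty(\mathbb R;H_1)$, and let $\mathcal D_0$ consist of the $f\in\mathcal D$ that are constant on $[-T,0]$. We write $f'=\partial_yf$, denote by $\|f\|_m$ the norm of $W^{m,2}(\mathbb R;H_1)$, and put $\|f\|_+^2=\int_0^\infty|f(y)|^2dy$. Consider the system
$$\partial_tf_t=c_tf_t' .\tag{2.3}$$

**Lemma 2.2.** *For $s\in[0,T]$ and $f\in\mathcal D$, system (2.3) has a solution $f_t=U^\mu_{t,s}f\in\mathcal D$, $0\le t\le T$, with $f_s=f$ and the following properties.*

*1) The linear operator $U_{t,s}$ depends only on $\mu$ between $s$ and $t$, and enlarges supports by at most $T$. Moreover*
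$$U_{t,r}U_{r,s}=U_{t,s},\qquad\|U_{t,s}f\|_m\le(1+T)\|f\|_{m+1},\qquad U_{0,t}f=f-\int_0^tU_{0,r}(c_rf')\,dr .$$

*2) $\|f_s\|_+^2-\|f_t\|_+^2=\int_s^t\langle f_r(0),c_rf_r(0)\rangle\,dr$.*

*3) If $f\in\mathcal D_0$ and $t\le s$, then $f_t(0)=f(0)$.*

*4) The map $\mu\mapsto U^\mu_{t,s}f$ is continuous for every norm $\|\cdot\|_m$.*

**Proof.** The Fourier transform turns (2.3) into $\partial_t\hat f_t(\theta)=i\theta c_t\hat f_t(\theta)$, whose propagators are unitary. This defines $U_{t,s}$ and gives the two identities in 1). It also shows that $U_{t,s}$ commutes with $\partial_y$ and preserves the norms of $W^{m,2}(\mathbb R;H)$. The bound in 1) follows from $f_t=f+\int_s^tc_rf'_r\,dr$.

We have $\partial_r|f_r|^2=\partial_y\langle f_r,c_rf_r\rangle$, which gives 2). Since $0\le c_r\le I$, the integral of $|f_r|^2$ over $[\alpha-r,\beta]$ is nondecreasing in $r$, and its integral over $[\alpha,\beta-r]$ is nonincreasing. Applied to half-lines, this gives the claim on supports. In case 3), apply it to $f'_r$. The integral of $|f_r'|^2$ over $[-T+s-r,0]$ vanishes at $r=s$, hence for $r\le s$. So $f_r'(0)=0$ for $0<r\le s$, and $f_r(0)$ is constant on $[0,s]$ by (2.3).

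Let $\tilde f$ be the solution for another control $\tilde\mu$, with $\tilde f_s=f$. Put $\Delta_t=\int_s^t(\tilde c_r-c_r)\,dr$ and $w=\tilde f-f-\Delta f'$. Then $w_s=0$ and
$$\partial_tw=\tilde c\,w'+(\tilde c\Delta-\Delta c)f'' .$$
By Duhamel's formula, $w=O(\sup_t\|\Delta_t\|_{H\to H_1})$ in every $W^{m,2}(\mathbb R;H)$. The equation then gives the same bound in every $W^{m,2}(\mathbb R;H_1)$, which proves 4). ∎

Let $B=(B^j)_{j\ge1}$ be independent Brownian motions on $[0,\infty)$. They form a continuous process in $H_{-1}$. For $f\in\mathcal D$ set
$$B(f)=-\int_0^\infty\langle f'(y),B_y\rangle\,dy,\qquad Z^\mu_t(f)=B(U^\mu_{0,t}f).$$
Thus $B(f)$ is the Wiener integral of $f$, defined for all $f$ at once. For every $\omega$, $Z^\mu_t(f)$ is continuous in $\mu$ and depends only on $1_{[0,t]}\mu$.

To explain the next definition, suppose that $c_t$ is a scalar. For $f\in\mathcal D_0$ we then have
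$$Z_t(f)=f(0)B_{C_t}+\int_0^\infty f(y)\,d_yB_{C_t+y},$$
and the definition expresses the strong Markov property of $B$ at $C_t$.

**Definition 2.3.** A random element $\mu$ of $\mathbb V$ is *$B$-admissible* if there are a filtration $(\mathcal G_t)$ to which it is adapted, and $\mathcal G_t$-measurable real variables $N_t(v)$, $v\in H_1$, with the following property. For all $t$ and all $f\in\mathcal D_0$, the variable
$$\xi_t(f)=Z^\mu_t(f)-N_t(f(0))$$
is independent of $\mathcal G_t$ and has law $\mathcal N(0,\|f\|_+^2)$.

For $h>0$ fix $\phi_h\in C_c^\infty(\mathbb R;[0,1])$, equal to $1$ on $[-T,0]$ and to $0$ on $[h,\infty)$. Our first main result is the following.

**Theorem 2.4.** *Let $\mathbb A$ be a compact metric space.*

*1) Each $B$-admissible control $\mu$ has a unique martingale measure $M^\mu$ such that*
$$E\,|M^\mu_t(\kappa_v)-Z^\mu_t(\phi_hv)|^2\le h|v|^2\qquad(t\le T,\ v\in H_1,\ h>0).\tag{2.4}$$
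*Up to time $t$, it is a fixed measurable function of $B$ and $1_{[0,t]}\mu$.*

*2) For every relaxed pair $(\mu,M)$ there is, on an extension of its probability space, a sequence $B$ of independent Brownian motions such that $\mu$ is $B$-admissible and $M=M^\mu$.*

*3) Let $\mu^n$ and $\mu$ be $B$-admissible, with $\mu^n\to\mu$ in $\mathbb V$ in probability. Then $E\sup_t|M_t^{\mu^n}(\varphi)-M_t^\mu(\varphi)|^2\to0$ for every continuous $\varphi$. Under (H), the corresponding solutions of (2.1) satisfy*
$$\lim_{n\to\infty}E\sup_{t\le T}|X^n_t-X_t|^2=0 .$$

Since the filtrations differ, we cannot apply martingale inequalities to $X^n-X$. We use instead a stability lemma in the spirit of [10].

**Lemma 2.5.** *Assume (H). Let $(\mu^n,M^n)$ and $(\mu,M)$ be relaxed pairs on one probability space, each with its own filtration. If $\mu^n\to\mu$ and $M^n_t(\varphi)\to M_t(\varphi)$ in probability for all $t$ and $\varphi$, then $E\sup_t|X^n_t-X_t|^2\to0$.*

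**Proof.** The coefficients are bounded. So, with a constant independent of the pair,
$$E\sup_t|X_t|^4\le K,\qquad E|X_t-X_s|^4\le K|t-s|^2.\tag{2.5}$$
Let $t_k=kT/m$. Let $(\chi_l)$ be a finite continuous partition of unity on $\mathbb A$, subordinate to balls with centres $a_l$ and radius $1/m$. Define $X^{(m)}$ by replacing the drift in (2.1), for $s\in(t_k,t_{k+1}]$, with
$$\sum_l\chi_l(a)\,b\big(t_k,X^{(m)}_{t_k},E\Psi(X^{(m)}_{t_k}),a_l\big),$$
and likewise for $\sigma$.

If this replacement is made along $X$ itself, the change in the coefficients tends to $0$ in $L^2(\mu(ds,da)\,dP)$, uniformly over all pairs. This follows from (2.5) and uniform continuity on compact sets. Doob's and Gronwall's inequalities, in the filtration of the pair, then give $E\sup_t|X^{(m)}_t-X_t|^2\to0$ uniformly over all pairs.

For fixed $m$, induction on $k$ shows that $X^{n,(m)}_t\to X^{(m)}_t$ in probability. Hence $X^n_t\to X_t$ in probability for each $t$. By (2.5), the processes $X^n-X$ are tight and their squared suprema are uniformly integrable. The claim follows. ∎

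**Proof of Theorem 2.4.** 1) By Definition 2.3, $Z_t(\phi_hv)-N_t(v)$ is centred Gaussian with variance at most $h|v|^2$. So $N_t(v)$ is the almost sure limit of $Z_t(\phi_hv)$ along $h=2^{-n}$. It is therefore a fixed function of $B$ and $1_{[0,t]}\mu$, it is linear in $v$, and $N_0(v)=0$. By linearity, $\xi_t$ is a Gaussian process independent of $\mathcal G_t$, whose covariance is the scalar product of $L^2(\mathbb R_+;H)$.

Fix $v$ and put $Y_t=Z_t(\phi_hv)$. By Lemma 2.2, $Y$ is absolutely continuous, with $\dot Y_s=-Z_s(\phi_h'c_sv)$. We take a progressively measurable version of $c$. For fixed $w\in H_1$ we have $Z_s(\phi_h'w)=\xi_s(\phi_h'w)$. The left side is pathwise continuous in $w$, so we may substitute the $\mathcal G_s$-measurable vector $w=c_sv$. Thus, given $\mathcal G_s$, the pair $(Y_s-N_s(v),\dot Y_s)$ is centred Gaussian, with bounded variances and with covariance
$$-\langle v,c_sv\rangle\int_0^\infty\phi_h\phi_h'\,dy=\tfrac12\langle v,c_sv\rangle .$$
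In particular, $Y_t$ and $N_t(v)$ have moments of all orders, bounded in $t$.

Let $r\le t$, and let $F$ be a polynomial whose coefficients are $\mathcal G_r$-measurable and have all moments. Gaussian integration by parts gives
$$E[F(Y_t)-F(Y_r)]=\int_r^tE[F'(Y_s)\dot Y_s]\,ds=\frac12\int_r^tE\big[F''(Y_s)\langle v,c_sv\rangle\big]\,ds .$$
Letting $h\to0$, we may replace $Y$ by $N(v)$ in the first and last terms. Polynomials of degree one and two show that $N(v)$ and $N(v)^2-\langle v,Cv\rangle$ are martingales. The choice $F(y)=(y-N_r(v))^4$ gives
$$E|N_t(v)-N_r(v)|^4\le3|v|^4(t-r)^2,$$
so $N(v)$ has a continuous version. Put $M^\mu(\kappa_v)=N(v)$. The functions $\kappa_v$ are dense, so Doob's inequality extends $M^\mu$ uniquely to $C(\mathbb A;\mathbb R^d)$.

2) Let $(\mathcal G_t)$ be the filtration of the pair. Let $N$ be the continuous $H$-valued martingale with $\langle v,N_t\rangle=M_t(\kappa_v)$. Adjoin a sequence $\tilde B$ of independent Brownian motions, independent of $\mathcal G_T$. For $f\in\mathcal D$ define
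$$\xi_t(f)=\int_t^T\langle(U_{s,t}f)(0),dN_s\rangle+\tilde B(U_{T,t}f).$$
The integrand is adapted and Lipschitz in $s$. Integration by parts therefore defines $\xi_t(f)$ pathwise, for all $f$ at once. On functions supported in a given compact set, it is continuous for $\|\cdot\|_2$.

By Lemma 2.2, the stochastic integral has bracket $\|f\|_+^2-\|U_{T,t}f\|_+^2$. Given $\mathcal G_T$, the second term is centred Gaussian with variance $\|U_{T,t}f\|_+^2$. Conditioning on $\mathcal G_T$ and using the exponential martingale, we get
$$E[e^{i\xi_t(f)}\mid\mathcal G_t]=e^{-\|f\|_+^2/2}.\tag{2.6}$$
Thus $\xi_0$ extends to an isonormal process on $L^2(\mathbb R_+;H)$. This is the Wiener integral of a sequence $B$ of independent Brownian motions. By continuity and separability, almost surely $\xi_0(f)=B(f)$ for all $f\in\mathcal D$.

We may therefore substitute the random function $U_{0,t}f$. For $f\in\mathcal D_0$, part 3) of Lemma 2.2 yields
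$$Z_t(f)=\int_0^t\langle(U_{s,t}f)(0),dN_s\rangle+\xi_t(f)=\langle f(0),N_t\rangle+\xi_t(f).$$
With (2.6), this shows that $\mu$ is $B$-admissible and that $M^\mu=M$.

3) For fixed $h$, $Z^{\mu^n}_t(\phi_hv)\to Z^\mu_t(\phi_hv)$ in probability. The bound (2.4) is uniform in the control, and so is the bound $E|M_t(\varphi)|^2\le T\|\varphi\|_\infty^2$. Hence $M^{\mu^n}_t(\varphi)\to M^\mu_t(\varphi)$ in probability, first for $\varphi=\kappa_v$ and then for all $\varphi$. These martingales satisfy (2.5), which gives the first assertion. Lemma 2.5 gives the second. ∎

**Remark 2.6.** In Definition 2.3 one may use the filtration generated by $\mu$ and $N$. So admissibility depends only on the law of $(B,\mu)$. By part 2), every deterministic control is admissible for every $B$, and part 3) applies to the sequence of Example 1. Likewise, a single space carrying $B$ and an independent uniform variable realizes the law of every relaxed pair in the form $(\mu,M^\mu)$.

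### 2.4 Pathwise continuity of the relaxed model

In this subsection the noise is one-dimensional and $\mu$ ranges over the deterministic controls. By scaling we take $T=1$. A map is *nonanticipative* if its value at time $t$ depends only on its arguments up to time $t$.

**Definition 2.7.** A *continuous selection* over $\mathcal F\subset C(\mathbb A)$ is a family of random variables $M^\mu_t(\varphi)$, indexed by $\mu\in\mathbb V$, $t\in[0,1]$ and $\varphi\in\mathcal F$, on one probability space, such that:

- for each $\mu$, $M^\mu$ is a centred Gaussian process with $E[M_s^\mu(\varphi)M_t^\mu(\psi)]=\int_0^{s\wedge t}\int_{\mathbb A}\varphi\psi\,d\mu$;
- for each $\omega$ and $\varphi$, the map $(\mu,t)\mapsto M^\mu_t(\varphi)$ is continuous and nonanticipative.

The first condition prescribes the law of a martingale measure with intensity $\mu$. The family need not be jointly Gaussian as $\mu$ varies. Our second main result is the following.

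**Theorem 2.8.** *For a nonempty compact set $\mathbb A\subset\mathbb R$, the following are equivalent.*

*i) $\mathbb A$ has Lebesgue measure zero.*

*ii) There is a continuous selection over all Lipschitz functions.*

*iii) There is a continuous selection over the two functions $1$ and $a\mapsto a$.*

Clearly ii) implies iii). We prove the other two implications in turn, each after its auxiliary lemmas.

#### 2.4.1 Action sets of positive measure

The idea is to move tangentially to a convex curve, as in the games of Spencer [18] and of Kohn and Serfaty [6]. The curve has to be adapted to $\mathbb A$. Put $e_a=(1,a)$.

**Lemma 2.9.** *If $\mathbb A$ has positive measure, there are a norm on $\mathbb R^2$ and $k>0$ such that, for each $x\in\mathbb R^2$, some $a\in\mathbb A$ satisfies*
$$\|x+se_a\|^2\ge\|x\|^2+ks^2\qquad\text{for all }s\in\mathbb R .$$

**Proof.** For $c\in\mathbb R$ put $\ell_c(w,z)=cw-z$ and $m(c)=\int_{\mathbb A}|c-y|\,dy$. Since $m(c)$ is comparable to $1+|c|$, the formula $\|x\|=\sup_c|\ell_c(x)|/m(c)$ defines a norm. Let $\gamma(a)=\int_{\mathbb A}\operatorname{sgn}(a-y)\,e_y\,dy$. Then
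$$\ell_c(\gamma(a))=\int_{\mathbb A}\operatorname{sgn}(a-y)(c-y)\,dy\ge m(c)-(c-a)^2,$$
because the integrand differs from $|c-y|$ only between $a$ and $c$. Also $|\ell_c(\gamma(a))|\le m(c)$, so $\|\gamma(a)\|=1$. Taking $c=a+s/2$, we get for $a\in\mathbb A$
$$\|\gamma(a)+se_a\|\ge1+\frac{s^2}{4m(a+s/2)}\ge1+\frac{k's^2}{1+|s|},$$
with $k'>0$. The square of the right side is at least $1+ks^2$, where $k=\min(k',k'^2/4)$. By homogeneity and continuity, the claim holds for all $x\in\mathbb R\gamma(a)$.

The continuous curve $\gamma$ avoids $0$ and satisfies $\gamma(\min\mathbb A)=-\gamma(\max\mathbb A)$. So it meets every line through $0$. It is constant on each gap of $\mathbb A$, hence the lines $\mathbb R\gamma(a)$, $a\in\mathbb A$, cover the plane. ∎

**Proof of Theorem 2.8, iii) ⇒ i).** Suppose that $\mathbb A$ has positive measure. The selection is a random element $F$ of the separable space $C(\mathbb V\times[0,1];\mathbb R^2)$. Every $f$ in the support of its law is nonanticipative and vanishes at $t=0$. It also satisfies $f^\mu_t-f^\mu_s\in\mathbb Re_a$ whenever $\mu$ is the constant action $a$ on $[s,t]$. Indeed, each instance of these conditions is closed and holds almost surely for $F$.

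Fix such an $f$, and $\epsilon\in(0,1]$ with $\epsilon^2\le k/4$. The event
$$\Omega_0=\Big\{\sup_{\mu,t}\|F^\mu_t-f^\mu_t\|\le\epsilon\Big\}$$
has positive probability.

Let $n\ge1$. Divide the unit ball into finitely many small Borel sets and apply Lemma 2.9 at one point of each. This gives a Borel map $\alpha:\mathbb R^2\to\mathbb A$ with finitely many values such that
$$\|x+se_{\alpha(x)}\|^2\ge\|x\|^2+ks^2-\frac{k}{4n}\tag{2.7}$$
whenever both norms are at most $1$. Define a random control recursively by
$$u=\alpha(x_j)\ \text{ on }[j/n,(j+1)/n),\qquad x_j=F^u_{j/n}-f^u_{j/n}.$$
This is possible because $F$ and $f$ are nonanticipative. Almost surely $x_{j+1}=x_j+s_je_{\alpha(x_j)}$, where $s_j$ is the increment of the first coordinate. Summing (2.7) shows that $\sum_{j<n}s_j^2\le1/2$ on $\Omega_0$.

Let $\mathcal H_j=\sigma(F^u_{i/n}:i\le j)$, and let $\nu$ be a deterministic step control on the same grid. The event that $u=\nu$ on the first $j+1$ intervals is determined by $(F^\nu_{i/n})_{i\le j}$. On this event, $F^u=F^\nu$ up to time $(j+1)/n$. Finitely many such events cover the space, and each $F^\nu$ has independent increments. Hence, given $\mathcal H_j$, the variable $s_j$ is Gaussian with variance $1/n$. Whatever its mean, $E[e^{-ns_j^2/2}\mid\mathcal H_j]\le2^{-1/2}$. Therefore
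$$P(\Omega_0)\le e^{n/4}\,2^{-n/2}\longrightarrow0,$$
a contradiction. ∎

#### 2.4.2 Action sets of measure zero

We approximate $\mathbb A$ by finite sets and make each approximation follow the previous one. The cost of doing so is governed by the oscillations of the paths. These must be bounded for all controls at once, independently of the number of actions, and we modify (2.2) to achieve this.

For a finite set $S$, a relaxed control is a family of nondecreasing clocks $\tau=(\tau^i)_{i\in S}$, starting at $0$, with $\sum_i\tau^i_t=t$. Weak convergence is uniform convergence of the clocks. Let $\mathcal C$ be the space of continuous paths in $\mathbb R^S$ starting at $0$. For $x\in\mathcal C$ write $x(\varphi)=\sum_i\varphi(i)x(i)$ and $x(I)=x(1_I)$. Let $P^\tau$ be the law of $(B^i(\tau^i))_{i\in S}$.

A *regular selection on $S$* is a random, continuous, nonanticipative map $\tau\mapsto F^\tau\in\mathcal C$ such that each $F^\tau$ has law $P^\tau$ and
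$$|F^\tau_t(i)-F^\tau_s(i)|\le K|\tau^i_t-\tau^i_s|^{1/3},\tag{2.8}$$
with a finite random constant $K$ that does not depend on $\tau,i,s,t$. Formula (2.2) is an example.

We write $\mathrm{TV}$ for total variation on $[0,1]$. For a continuous real path $x$ with $x_0=0$ we use a form of truncated variation (see [11]):
$$\mathrm{TV}_r(x)=\inf\{\mathrm{TV}(\tilde x):\ \tilde x\text{ continuous},\ \tilde x_0=0,\ \|x-\tilde x\|_\infty\le r\}.$$

**Lemma 2.10.** *1) Let $(\tau,x)\mapsto\beta(\tau,x)\in C([0,1];\mathbb R^S)$ be bounded, continuous, nonanticipative and locally Lipschitz in $x\in\mathcal C$. For $y\in\mathcal C$, the system*
$$x_t(i)=y_t(i)+\int_0^t\beta^i_s(\tau,x)\,d\tau^i_s$$
*has a unique solution, which is continuous and nonanticipative in $(\tau,y)$. If $y$ satisfies (2.8), so does $x$, with constant $K+\sup|\beta|$.*

*2) Let $\zeta_t=\zeta_0+y_t-\int_0^tq_s\,d\tau_s$ be scalar, with $y_0=0$, $|y_t-y_s|\le K|\tau_t-\tau_s|^{1/3}$ and $|\zeta_0|\le\rho$. If $q\operatorname{sgn}\zeta\ge\Lambda>0$ whenever $|\zeta|\ge\rho$, then $|\zeta|\le\rho+K^{3/2}\Lambda^{-1/2}$.*

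**Proof.** 1) The integral terms are uniformly Lipschitz in $t$, so Schauder's theorem gives existence. Gronwall's lemma, applied just after the last time up to which two solutions agree, gives uniqueness and nonanticipativity. Continuity follows from Ascoli's theorem and uniqueness.

2) Start from the last time before $t$ at which $|\zeta|\le\rho$, and use $\sup_{\Delta\ge0}(K\Delta^{1/3}-\Lambda\Delta)\le K^{3/2}\Lambda^{-1/2}$. ∎

The next lemma provides a Lyapunov function for a phenomenon studied by Meshulam [13]: successive projections onto finitely many affine subspaces stay bounded.

**Lemma 2.11.** *Let $(e_i)_{i\in S}$ lie in the Euclidean unit ball of $\mathbb R^q$. There is a constant $C$ with the following property. For each $\eta>0$ there is a maximum $\Xi$ of finitely many smooth functions such that $0\le\Xi(z)\le|z|^2+C^2\eta^2$. If one of these functions attains the maximum at $z$, and $2\pi$ is its gradient there, then*
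$$|\pi-z|\le C\eta,\qquad\langle\pi,e_i\rangle\big(\langle z,e_i\rangle+y\big)\ge0\quad(i\in S,\ |y|\le\eta).$$

**Proof.** Let $G$ range over all intersections of the subspaces $e_i^\perp$, including $\mathbb R^q$, and let $P_G$ be the orthogonal projection onto $G$. Let $\gamma>0$ be a lower bound for the nonzero numbers $|P_Ge_i|$. Define $k_0=0$ and $k_{m+1}>0$ by $k_{m+1}^2=k_m^2+(k_m+1)^2/\gamma^2$. Put $C=k_q$ and
$$\Xi(z)=\max_G\big(|P_Gz|^2+k_{\operatorname{codim}G}^2\,\eta^2\big).$$
Suppose that $G$, of codimension $m$, attains the maximum. Then $\pi=P_Gz$, and comparison with $\mathbb R^q$ gives $|\pi-z|\le k_m\eta$.

If $P_Ge_i=0$, then $\langle\pi,e_i\rangle=0$. Otherwise, comparison with $G\cap e_i^\perp$ gives
$$\langle\pi,e_i\rangle^2/|P_Ge_i|^2\ge(k_{m+1}^2-k_m^2)\eta^2,$$
so $|\langle\pi,e_i\rangle|\ge(k_m+1)\eta$. Since $\langle z,e_i\rangle+y$ differs from $\langle\pi,e_i\rangle$ by at most $(k_m+1)\eta$, their product is nonnegative. ∎

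**Lemma 2.12.** *Let $\varphi_1,\dots,\varphi_q:S\to\mathbb R$ and $r_1,\dots,r_q>0$ satisfy $\sum_j\varphi_j^2\le1$ and $\sum_jr_j^2\le1$. Let $0<\delta\le1/2$. There is a regular selection $F$ on $S$ such that, outside an event of probability at most $2\delta$,*
$$\sum_jr_j\,\mathrm{TV}_{r_j}\big(F^\tau(\varphi_j)\big)\le4+2\log(1/\delta)\qquad\text{for all }\tau .$$

**Proof.** *Step 1: a martingale that counts oscillations.* For $x\in\mathcal C$ let $x(\varphi_j)=R^j+A^j$ be the Skorokhod decomposition in $[-r_j,r_j]$. Here $R^j$ and $A^j$ are continuous and start at $0$, and $|R^j|\le r_j$. The path $A^j$ has finite variation. It increases only when $R^j=r_j$ and decreases only when $R^j=-r_j$. Both paths are nonanticipative Lipschitz functions of $x$ for the uniform norm [8]. Put
$$\Gamma_t=\sum_jr_j\int_0^t|dA^j|=\int_0^t\langle R,dA\rangle .$$
Since $\mathrm{TV}_{r_j}(x(\varphi_j))\le\mathrm{TV}(A^j)$, it suffices to bound $\Gamma_1$.

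The map $x\mapsto\Gamma$ is locally Lipschitz. Indeed, given $x$, choose step functions $s^j$ equal to $\operatorname{sgn}R^j$ wherever $|R^j|\ge r_j/2$. Then $\Gamma_t=\sum_jr_j\int_0^ts^j\,dA^j$ for all paths near $x$.

Let $e_i=(\varphi_j(i))_j$ and $\theta^i=\langle e_i,R\rangle$, and put
$$L_t=\Gamma_t+\tfrac12|R_t|^2-\tfrac12\sum_i|e_i|^2\tau^i_t,\qquad Q_t=\sum_i\int_0^t(\theta^i)^2d\tau^i .$$
As $|e_i|\le1$ and $|R|\le1$, we have $|L-\Gamma|\le1/2$ and $Q\le1$. Under $P^\tau$, Itô's formula gives $dL=\sum_i\theta^i\,dx(i)$, so $\langle L\rangle=Q$.

*Step 2: splitting $P^\tau$ into two laws.* For $\Lambda\ge1$, to be chosen later, set
$$g(p)=\frac{p(1-p)}{1-p+1/\Lambda},\qquad\Theta(p)=\log p+\frac1\Lambda\log\frac p{1-p}.$$
Then $\Theta$ maps $(0,1)$ onto $\mathbb R$, $\Theta'=1/g$, $g'\le1$, and $g'\circ\Theta^{-1}$ is bounded and Lipschitz. Define $p$ pathwise by
$$\Theta(p_t)=\Theta(\delta)+L_t-\frac12\int_0^tg'(p_s)\,dQ_s .\tag{2.9}$$
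As in Lemma 2.10, $p$ is continuous and nonanticipative in $(\tau,x)$. By Gronwall's lemma it is locally Lipschitz in $x$. Under $P^\tau$ we have $dp=g(p)\,dL$, so $p$ is a martingale in $(0,1)$ starting at $\delta$.

Let $\varepsilon\in\{0,1\}$ be independent of $(B^i)$, with $P(\varepsilon=1)=\delta$. Using Lemma 2.10, define $F=F^\tau$ by
$$F_t(i)=B^i(\tau^i_t)+\int_0^t\frac{\varepsilon-p_s}{1-p_s+1/\Lambda}\,\theta^i_s\,d\tau^i_s,$$
where $p$ and $\theta$ are computed from $(\tau,F)$. By Girsanov's theorem and pathwise uniqueness, the law of $F^\tau$ is $\frac{p_1}{\delta}P^\tau$ given $\varepsilon=1$, and $\frac{1-p_1}{1-\delta}P^\tau$ given $\varepsilon=0$. The mixture is $P^\tau$, so $F$ is a regular selection.

*Step 3: the uniform bound.* With $C$ from Lemma 2.11, choose $\eta>0$ such that $(C+1)\eta\le\min_jr_j/2$. Choose a number $K$ such that, with probability at least $1-\delta$, all the $B^i$ are $\frac13$-Hölder on $[0,1]$ with constant $K$. We work on the intersection of this event with $\{\varepsilon=0\}$, and fix any $\tau$. The drift of $F(i)$ is then $-\lambda\theta^i\,d\tau^i$, where $\lambda=p/(1-p+1/\Lambda)$.

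Let $s$ be the last time at which $\Theta(p_s)\le1$. Since $\Theta(\delta)\ge2\log\delta$, (2.9) gives
$$\Gamma_s\le2+2\log(1/\delta).$$
Suppose that $s<1$. On $[s,1]$ we have $p/(1-p)\ge e^\Lambda$, hence $\lambda\ge\Lambda/4$. On this interval solve
$$d\zeta^i=dB^i(\tau^i)-\lambda\zeta^i\,d\tau^i,\qquad\zeta^i_s=0 .$$
By part 2) of Lemma 2.10, $|\zeta^i|\le\eta/(|S|+1)$ if $\Lambda$ is large enough in terms of $K$, $\eta$ and $|S|$. We fix such a $\Lambda$.

The path $z=R-\sum_i\zeta^ie_i$ is continuous, satisfies $|z-R|\le\eta$, and has finite variation:
$$dz=-\lambda\sum_i(\theta^i-\zeta^i)\,e_i\,d\tau^i-dA,\qquad\big|\theta^i-\zeta^i-\langle z,e_i\rangle\big|\le\eta .$$
Two continuous functions of finite variation have the same Stieltjes measure on the set where they agree. Hence $d\Xi(z)=2\langle\pi,dz\rangle$ for a measurable choice of $\pi$ as in Lemma 2.11. That lemma and the bound $|\pi-R|\le\min_jr_j/2$ give
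$$d\Xi(z)\le-2\langle\pi,dA\rangle\le-d\Gamma .$$
Therefore $\Gamma_1-\Gamma_s\le\Xi(R_s)\le2$, which completes the proof. ∎

The last lemma refines a given selection. Its law is identified by the reversibility argument behind the Brownian versions of Burke's theorem [15].

**Lemma 2.13.** *Let $\mathcal P$ be a partition of $S$, and put $\tau^I=\sum_{i\in I}\tau^i$ for $I\in\mathcal P$. Let $Y$ be a regular selection on $\mathcal P$, evaluated at these clocks, and let $N$ be an independent regular selection on $S$. Let $r_I>0$ and $\delta>0$. On an extension of the space there is a regular selection $F=N+D$ on $S$ such that the variations $\mathrm{TV}(D(i))$ are bounded by a constant. Moreover, outside an event of probability at most $\delta$, for all $\tau$ and $I$,*
$$\|F(I)-Y(I)\|_\infty\le7r_I,\qquad\sum_{i\in I}\mathrm{TV}(D(i))\le3r_I+\mathrm{TV}_{r_I}(Y(I))+\mathrm{TV}_{r_I}(N(I)).\tag{2.10}$$

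**Proof.** Let $\chi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Let $V_I(z)=\Lambda\int_0^z\chi(y/r_I)\,dy$. Take new independent variables $Z^I_0$ with densities proportional to $e^{-V_I}$. Using Lemma 2.10, solve
$$F_t(i)=N_t(i)+\int_0^tV_I'(Z^I_s)\,d\tau^i_s\quad(i\in I),\qquad Z^I=Z^I_0+Y(I)-F(I).$$
Then
$$Z^I=Z^I_0+Y(I)-N(I)-\int_0^\cdot V_I'(Z^I)\,d\tau^I .\tag{2.11}$$

*The law.* Fix $\tau$. Different blocks are independent, so consider one block $I$ and use the clock $\tau^I$. In this clock, $Y(I)-N(I)$ and $Y(I)+N(I)$ are independent Brownian motions with variance $2$. By (2.11), $Z=Z^I$ is a stationary reversible diffusion, and $\int V_I'(Z)\,d\tau^I+(Z-Z_0)=Y(I)-N(I)$. Reversing time shows that
$$G=\int_0^\cdot V_I'(Z)\,d\tau^I-(Z-Z_0)$$
is also a Brownian motion with variance $2$. It is a function of $Z$, hence independent of $Y(I)+N(I)$. So $F(I)=\frac12\big(Y(I)+N(I)+G\big)$ is a standard Brownian motion in this clock.

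Now let $\alpha^i=d\tau^i/d\tau^I$. The Gaussian processes $N^\perp(i)=N(i)-\int\alpha^i\,dN(I)$ are jointly independent of $(N(I),Y(I),Z_0)$, hence of $F(I)$. Since $F(i)=N^\perp(i)+\int\alpha^i\,dF(I)$, the families $(F(i))_{i\in I}$ and $(N(i))_{i\in I}$ have the same law. Thus $F$ is a regular selection.

*The bounds.* Apply part 2) of Lemma 2.10 to (2.11). For large $\Lambda$, with probability at least $1-\delta$, we have $|Z^I_0|\le3r_I$ and $|Z^I|\le4r_I$ for all $\tau$ and $I$. This gives the first bound.

Let $\tilde y$ be a continuous path of finite variation, starting at $0$ and within $2r_I$ of $Y(I)-N(I)$. Put $\tilde Z=Z_0+\tilde y-\int V_I'(Z)\,d\tau^I$. Where $V_I'(Z)\ne0$ we have $|Z|>2r_I$, so $\tilde Z$ and $Z$ have the same sign. Hence
$$0\le|\tilde Z_1|\le|Z_0|+\mathrm{TV}(\tilde y)-\int_0^1|V_I'(Z)|\,d\tau^I .$$
The last integral equals $\sum_{i\in I}\mathrm{TV}(D(i))$. Minimizing over $\tilde y$ gives the second bound. ∎

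**Proof of Theorem 2.8, i) ⇒ ii).** Since $\mathbb A$ is compact and null, it has finite covers $\mathcal P_n$, $n\ge0$, by disjoint open intervals meeting $\mathbb A$, with two properties:

- $\sum_{I\in\mathcal P_n}|I|\le4^{-n}$;
- each $J\in\mathcal P_{n+1}$ lies in some $I\in\mathcal P_n$, and $|J|\le|I|/2$. We call $J$ a child of $I$.

The sets $I\cap\mathbb A$ are open and closed in $\mathbb A$, so the clocks $\tau^I_t=\mu([0,t]\times(I\cap\mathbb A))$ are continuous in $\mu$. For $I\in\mathcal P_n$ put $a_I=\min(I\cap\mathbb A)$ and $r_I=2^n|I|$. Then $\sum_{I\in\mathcal P_n}r_I\le2^{-n}$.

Let $n\ge1$, and let $J\in\mathcal P_n$ be a child of $I$ other than the leftmost one. Denote by $J^-$ the preceding child, and by $J^\ge$ the set of children of $I$ from $J$ onwards. Put $w_J=4^{n-1}(a_J-a_{J^-})$. The sum of these weights over level $n$ is at most $1$.

Apply Lemma 2.12 on $S=\mathcal P_n$, with $\delta=2^{-n}$, to the following pairs $(\varphi,r)$, all divided by $\sqrt3$:
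$$(1_J,r_J)_{J\in\mathcal P_n},\qquad(1_I,r_I)_{I\in\mathcal P_{n-1}},\qquad\big(\sqrt{w_J}\,1_{J^\ge},\sqrt{w_J}\big)_J .$$
We obtain regular selections $N^n$, which we take independent. Put $K_n=12+6n$. Outside an event of probability at most $2^{1-n}$, for all $\mu$,
$$\sum_{J\in\mathcal P_n}r_J\mathrm{TV}_{r_J}(N^n(J))+\sum_{I\in\mathcal P_{n-1}}r_I\mathrm{TV}_{r_I}(N^n(I))+\sum_Jw_J\mathrm{TV}_1(N^n(J^\ge))\le K_n.\tag{2.12}$$

Let $F^0$ be an independent copy of (2.2) on $\mathcal P_0$. Define $F^n=N^n+D^n$ recursively by Lemma 2.13, with $Y=F^{n-1}$, the radii $(r_I)_{I\in\mathcal P_{n-1}}$ and $\delta=2^{-n}$. By the Borel–Cantelli lemma, almost surely (2.10) and (2.12) hold for all large $n$ and all $\mu$. The quantities
$$\Delta_n=\sup_\mu\sum_{I\in\mathcal P_{n-1}}|I|\sum_{J\subset I}\mathrm{TV}(D^n(J))$$
are finite. For $I\in\mathcal P_{n-1}$ and $n\ge2$ we have $|I|=2^{1-n}r_I$ and
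$$\mathrm{TV}_{r_I}(F^{n-1}(I))\le\mathrm{TV}_{r_I}(N^{n-1}(I))+\mathrm{TV}(D^{n-1}(I)).$$
Each interval has at most half the length of its parent. So (2.10) and (2.12) give, for large $n$,
$$\Delta_n\le\tfrac12\Delta_{n-1}+2^{1-n}(3+K_{n-1}+K_n).$$
Hence $\sum_n\Delta_n<\infty$ almost surely.

For Lipschitz $\varphi$ put $M^n(\varphi)=\sum_{J\in\mathcal P_n}\varphi(a_J)F^n(J)$. Then
$$M^n(\varphi)-M^{n-1}(\varphi)=\sum_I\varphi(a_I)\big(F^n(I)-F^{n-1}(I)\big)+\sum_I\sum_{J\subset I}\big(\varphi(a_J)-\varphi(a_I)\big)\big(D^n(J)+N^n(J)\big).$$
By summation by parts, the contribution of $N^n$ is $\sum_J(\varphi(a_J)-\varphi(a_{J^-}))N^n(J^\ge)$. Since $\|x\|_\infty\le1+\mathrm{TV}_1(x)$, we get for large $n$
$$\sup_{\mu,t}|M^n(\varphi)-M^{n-1}(\varphi)|\le7\cdot2^{1-n}\|\varphi\|_\infty+\operatorname{Lip}(\varphi)\big(\Delta_n+4^{1-n}(1+K_n)\big).$$
The right side is summable. Outside a single null set, $M^n(\varphi)$ therefore converges uniformly in $(\mu,t)$ for every Lipschitz $\varphi$. The limit, defined as $0$ on that null set, is continuous and nonanticipative.

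For fixed $\mu$, $M^n$ is centred Gaussian. Its covariance is that of Definition 2.7, with each $\varphi$ replaced by $\sum_J\varphi(a_J)1_J$. These step functions converge uniformly on $\mathbb A$ to $\varphi$, so the limit has the required law. ∎

**Corollary 2.14.** *Let $\mathbb A$ be any compact metric space and let $\sigma:\mathbb A\to\mathbb R$ be continuous. Consider the system*
$$dX^1_t=dW_t,\qquad dX^2_t=\sigma(u_t)\,dW_t,\qquad X_0=0 .$$
*Its relaxed states $X^\mu$, $\mu\in\mathbb V$, have a joint version that is nonanticipative and almost surely continuous in $(\mu,t)$ if and only if $\sigma(\mathbb A)$ is Lebesgue null.*

**Proof.** Such a version is a continuous selection over $\{1,\sigma\}$. If $\sigma(\mathbb A)$ is null, compose the selection on $\sigma(\mathbb A)$ with the image of $\mu$ under $\sigma$. Otherwise the argument of Section 2.4.1 applies to $\sigma(\mathbb A)$, once a preimage in $\mathbb A$ is chosen for each of the finitely many values of $\alpha$. ∎

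## 3 Conclusion

Under (H), the martingale measure relaxation passes the mean square continuity test of [1] on the class of $B$-admissible controls, and this class realizes every relaxed pair in law. The filtration has to vary with the control. Pathwise continuity is a strictly stronger requirement: for real actions and Lipschitz test functions, it can be achieved exactly on action sets of measure zero. We have not characterized the subsets of $\mathbb R^k$, $k\ge2$, that admit a continuous selection over all Lipschitz functions, and we make no pathwise claim when the diffusion coefficient depends on the state.
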